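\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\begin{document}

\title{Joint source-channel coding of a quantum source\\ over a quantum multiple access channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two senders hold the shares of a memoryless bipartite quantum source and wish to
deliver it, together with its entanglement with a reference, over a quantum multiple
access channel. Wilde and Savov extended the Cover-El Gamal-Salehi theorem to classical
sources and channels with quantum outputs, and they asked for a fully quantum version.
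We prove one: a single-letter sufficient condition for all finite-dimensional sources and
channels, which uses no auxiliary resources. Four of its inequalities parallel the
classical ones. A fifth compares the information leaked to the environment with the
secrecy of the common part of the source. The multi-letter form of the condition gives
exactly the optimal rate if the source has a coherent common part and both senders have
positive quantum capacity. On such channels this covers every source, once the senders
share entanglement at any positive rate. We also show that for every mixed entangled
source there are channels on which unassisted joint coding outperforms separation by an
arbitrarily large factor.
\end{abstract}

Consider many copies of a quantum state $\rho^{AB}$ with purification $\psi^{ABR}$. One
sender holds the systems $A$, another holds the systems $B$, and a quantum multiple access
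channel $\N^{A'B'\rightarrow C}$ leads from them to a receiver. Under what conditions can
the receiver end up holding the purification of $R$? A \textit{separation} strategy
compresses the source and then applies a channel code designed for independent messages.
If classical communication to the receiver is free, state merging \cite{HOW07} and the
channel codes of Refs.~\cite{HOW07,YHD08} lead to the sufficient conditions
\begin{equation}
H(A|B)<I(\tilde A\rangle C\tilde B),\qquad
H(B|A)<I(\tilde B\rangle C\tilde A),\qquad
H(AB)<I(\tilde A\tilde B\rangle C).\label{eq:sep}
\end{equation}
Here $I(X\rangle Y)=-H(X|Y)$, and the input is a product of pure states on $\tilde AA'$
and $\tilde BB'$. Without classical communication, one compresses with the fully quantum
Slepian-Wolf protocol instead \cite{ADHW09,AHS08}.

Separation is optimal for one sender \cite{DHW13}. For two senders and classical data,
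Cover, El Gamal, and Salehi (CES) improved on it by letting the channel inputs inherit the
correlation of the source \cite{CES80}. Their condition consists of four inequalities. It
is not necessary in its single-letter form \cite{D81}, but its multi-letter form is
optimal. Wilde and Savov proved that the same four inequalities suffice when the channel
has a quantum output \cite{WS12}. They closed by asking for a generalization to quantum
sources that would extend the theorems of Refs.~\cite{HOW07,YHD08}. We know of no
published theorem of this kind.

The quantum problem has an obstacle with no classical counterpart. A channel input that
inherits the correlation of the source is also correlated with $R$, and so, in general, is
the environment of the channel. Classically this does no harm, since whatever the receiver
misses can be sent again. Quantum information that has reached the environment cannot be
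sent again.

Our solution gives a new role to the \emph{common part} $W$ of the source, a variable that
each sender can obtain by a local projective measurement (see Section~\ref{sec:task}).
The senders use it coherently as a secret key. The key selects a permutation of the
channel inputs and a sublinear number of dummy inputs. This preserves the correlation
between the two inputs at each channel use, and it removes their correlation with $R$.
The available key rate is $H(W|R)$, and we call the common part \emph{coherent} if this
is positive. The resulting coding theorem is as follows.

\begin{theorem}\label{thm:main}
Let $\rho^{AB}$ and $\N$ be finite-dimensional, and let $U:A'B'\rightarrow CF_0$ be an
isometric extension of $\N$. Choose a common part $W$ (possibly trivial), a distribution
$p(s)$ on a finite set, and isometries
\[
V_{1,w,s}:A_w\rightarrow A'G_1E_1,\qquad V_{2,w,s}:B_w\rightarrow B'G_2E_2
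\]
into finite-dimensional spaces. Put $F=F_0G_1G_2$ and
\begin{equation}
\omega=\sum_{w,s}p(w)p(s)\ket{w,s}\bra{w,s}^{WS}\otimes\omega_{w,s}^{RE_1E_2CF},
\qquad\ket{\omega_{w,s}}=U(V_{1,w,s}\otimes V_{2,w,s})\ket{\psi_w}.\label{eq:state}
\end{equation}
With the entropies that involve $A'$ or $B'$ evaluated before $U$ acts, let
\begin{align*}
a_1&=\max\{0,\ H(A)-H(A'G_1),\ H(A)-H(WA'G_1|S)\},\\
a_2&=\max\{0,\ H(B)-H(B'G_2),\ H(B)-H(WB'G_2|S)\}.
\end{align*}
Suppose that
\begin{align}
H(AB)+a_1&<H(WE_2C|S)-H(F),\label{eq:c1}\\
H(AB)+a_2&<H(WE_1C|S)-H(F),\label{eq:c2}\\
H(AB)+a_1+a_2&<H(WC|S)-H(F),\label{eq:c3}\\
H(AB)+a_1+a_2&<H(C)-H(F),\label{eq:c4}
\end{align}
and that
\begin{equation}
I(F;RWS)<H(W|R)\qquad\text{or}\qquad I(F;RWS)=0.\label{eq:c5}
\end{equation}
Then $n$ copies of the source can be sent with $n+O(n^{2/3})$ uses of $\N$ and no other
resource, with fidelity tending to one.
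\end{theorem}

Inequalities (\ref{eq:c1})--(\ref{eq:c4}) play the parts of the four CES inequalities, in
the usual order. Condition (\ref{eq:c5}) asks that the key cover the leak. The number
$a_i$ is the rate at which Sender~$i$ has to discard qubits because her share does not
fit into the rest of her output. It vanishes if the channel includes sufficiently fast
classical links. In that case, the choice $E_1=A\tilde A$ and $E_2=B\tilde B$, with $W$,
$S$, $G_1$, $G_2$ trivial, gives back (\ref{eq:sep}).

Our second result is a matching converse. Let $r(\rho,\N)$ be the optimal number of source
copies per channel use.

\begin{theorem}\label{thm:converse}
Suppose that $\rho$ has a coherent common part, and that the quantum capacity region of
$\N$ contains a pair of positive rates. Then $r(\rho,\N)$ is equal to each of the
following.
\begin{enumerate}
\item[(i)] The supremum of $k/n$ such that the conditions of Theorem~\ref{thm:main} can
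be met for $\rho^{\otimes k}$ and $\N^{\otimes n}$.
\item[(ii)] The supremum of $\liminf k/n$ over sequences of pairs of local encoders
$A^k\rightarrow A'^n$, $B^k\rightarrow B'^n$ with $k\rightarrow\infty$ and
$\frac1kI(R^k\rangle C^n)\rightarrow H(AB)$.
\end{enumerate}
\end{theorem}

An ebit shared by the senders is a coherent common part. On these channels,
Theorem~\ref{thm:converse} therefore characterizes the optimal rate for \emph{every}
source when the senders have one ebit per $j$ copies, however large $j$ is. Part~(ii)
says that losing $o(k)$ bits of coherent information is harmless. The usual criterion for
approximate error correction requires a loss of $o(1)$ \cite{SW02}.

Theorem~\ref{thm:main} goes well beyond separation even when there is no common part. Let
$Q(\N)$ be the largest sum rate in the quantum capacity region. The two compressed shares
need at least $H(AB)$ qubits per copy in total, so separation achieves a rate of at most
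$Q(\N)/H(AB)$.

\begin{theorem}\label{thm:gap}
For every mixed entangled state $\rho^{AB}$ there are a constant $c>0$ and channels
$\N_1,\N_2,\ldots$ such that
\[
Q(\N_L)\leq1+5\log(|A||B|)\qquad\text{and}\qquad r(\rho,\N_L)\geq cL-1.
\]
\end{theorem}

This includes full-rank and bound entangled sources. Channels that reward entanglement
between the senders were studied in Ref.~\cite{LALS20}. Here the entanglement belongs to
the message, which still arrives intact.

Several of our tools come from earlier work. Attaching a random codeword to each value of
the common part is due to CES, and $H(W|R)$ is the key rate of Devetak and Winter
\cite{DW05}. Gaussian quantum codes appear in Ref.~\cite{HSW08}. We avoid simultaneous
smoothing by splitting the error into terms of mean zero, following Colomer and Winter
\cite{CW23} and Cheng, Gao, and Berta \cite{CGB23}. Hiding data among shuffled random
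messages is familiar from differential privacy \cite{BBGN19}. Our
Lemma~\ref{lem:shuffle} shows that it decouples a whole block of quantum systems from
their reference.

Section~\ref{sec:task} defines the task. Sections~\ref{sec:proof}, \ref{sec:converse},
and~\ref{sec:gap} prove the three theorems, and Section~\ref{sec:conclusion} lists what
remains open. Three lemmas are deferred to the appendices. Logarithms are to base two,
and standard facts about entropy, typicality, and fidelity can be found in
Ref.~\cite{W17}.

\section{Information Processing Task}\label{sec:task}

A \emph{common part} of $\rho^{AB}$ is a pair of projective measurements $\{P_{1,w}\}$ on
$A$ and $\{P_{2,w}\}$ on $B$ such that $(P_{1,w}\otimes P_{2,w'})\ket{\psi}=0$ whenever
$w\neq w'$. We write $A_w$ and $B_w$ for the ranges of the projectors, and we define
$p(w)$ and the unit vectors $\ket{\psi_w}$ by
\[
P_{1,w}\ket{\psi}=P_{2,w}\ket{\psi}=\sqrt{p(w)}\,\ket{\psi_w}.
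\]
In the state $\sum_wp(w)\ket{w}\bra{w}\otimes\psi_w^R$ we have
\[
H(W|R)=H\Big(\sum_wP_{1,w}\,\rho\,P_{1,w}\Big)-H(\rho).
\]
The common part is thus coherent exactly when $\rho$ is not block diagonal in $w$. Every
entangled state supported on $\operatorname{span}\{\ket{ii}\}$ is an example. So is every
state of fixed total particle number that has coherence between different local particle
numbers.

A $(k,n)$ code consists of quantum channels
\[
\mathcal{E}_1:A^k\rightarrow A'^n,\qquad\mathcal{E}_2:B^k\rightarrow B'^n,\qquad
\mathcal{D}:C^n\rightarrow A^kB^k.
\]
Its fidelity is that of the whole block:
\[
\bra{\psi}^{\otimes k}\big(\mathcal{D}\circ\N^{\otimes n}\circ
(\mathcal{E}_1\otimes\mathcal{E}_2)\big)(\psi^{\otimes k})\ket{\psi}^{\otimes k}.
\]
The optimal rate $r(\rho,\N)$ is the supremum of $\liminf k/n$ over sequences of codes
with $k\rightarrow\infty$ and fidelity tending to one.

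Two kinds of assistance fit within this definition. Ebits between the senders can be
counted as part of the source, since the receiver can prepare them himself. Forward
classical links can be counted as part of the channel. If Sender~$i$ feeds half of a
maximally entangled state into such a link and adds the other half to $E_i$, then the
right-hand sides of (\ref{eq:c1})--(\ref{eq:c4}) and both sides of (\ref{eq:c5}) are
unchanged, while the entropy of her input grows. This is why fast classical links make
$a_i$ vanish.

We use the following description of the quantum capacity region \cite{YHD08,HOW07}. It is
the closure of the set of nonnegative pairs $(Q_1,Q_2)$ that satisfy
\begin{equation}
nQ_1\leq I(\tilde A\rangle C^n\tilde B),\qquad nQ_2\leq I(\tilde B\rangle C^n\tilde A),
\qquad n(Q_1+Q_2)\leq I(\tilde A\tilde B\rangle C^n)\label{eq:yhd}
\end{equation}
for some $n$ and some product of pure states on $\tilde AA'^n$ and $\tilde BB'^n$.

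\section{Achievability Proof}\label{sec:proof}

The encoders have two layers. The first applies the given isometries letter by letter and
shuffles the results under the control of the common part. The second compresses what
remains with each sender by a Gaussian matrix. We show that $R^n$ becomes decoupled from
everything that the receiver does not hold, and then that the Gaussian encoders are close
to isometries.

For a sequence of random density operators $Z=Z_n$, we write $Z\succeq h$ if, for every
$\delta>0$, the expected sum of the eigenvalues of $Z$ that exceed $2^{-n(h-\delta)}$
tends to zero. Complementary marginals of a pure state satisfy the same such bounds. Bold
letters denote sequences of length $n$, and as subscripts they indicate tensor products.

\bigskip

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\delta>0$ such that (\ref{eq:c1})--(\ref{eq:c4}) hold with a margin of more than
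$10\delta$. If $I(F;RWS)>0$, require the same of (\ref{eq:c5}).\bigskip

\textbf{Code Generation.} Call $A'G_1B'G_2$ a \emph{slot}. Fix pure states
$\tau_1,\ldots,\tau_q$ of a slot, each a product across the two senders, that span its
Hermitian operators. Let $t=\lceil n^{2/3}\rceil$ and $m=(q-1)t$. For every sequence
$\bw$, draw the following three objects, all independently:
\begin{itemize}
\item a sequence $\bs(\bw)$ with distribution $\prod_jp(s_j)$;
\item a uniformly random permutation $\sigma_{\bw}$ of $n+m$ slots;
\item a dummy state $\tau_{\bw}$ of $m$ slots, distributed as in
Lemma~\ref{lem:shuffle}.
\end{itemize}
The dummy state is a tensor product of the $\tau_l$, so
$\ket{\tau_{\bw}}=\ket{\tau_{1,\bw}}\otimes\ket{\tau_{2,\bw}}$ across the senders. If
$I(F;RWS)=0$, we instead take $m=0$ and let every $\sigma_{\bw}$ be the identity. We
refer to these choices as the codebook.

Let $\hat E_i$ consist of $E_i^n$ and a register for $\bw$, and let $J_i$ have dimension
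$\lceil2^{n(a_i+3\delta)}\rceil$. Independently of the codebook, draw matrices
$K_i:\hat E_i\rightarrow J_i$ whose entries are independent, circularly symmetric complex
Gaussians of variance $1/|J_i|$. Note that $\E K_i^\dagger K_i=I$.\bigskip

\textbf{Encoding.} Define the isometries $\hat V_i$ and the operators $T_i$ by
\[
\hat V_i=\sum_{\bw}\ket{\bw}\otimes\sigma_{\bw}
\big(V_{i,\bw,\bs(\bw)}P_{i,\bw}\otimes\ket{\tau_{i,\bw}}\big),\qquad T_i=K_i\hat V_i.
\]
Here $\sigma_{\bw}$ permutes Sender~$i$'s halves of the slots and leaves $E_i^n$ alone.
Sender~$i$ will apply an isometry close to $T_i$, feed her $n+m$ inputs to the channel,
and discard $J_i$ and the systems $G_i$.

We first analyze $T_1\otimes T_2$ itself. Since the two measurements of $W$ agree, the
vector after the channel is $(K_1\otimes K_2)\ket{\varphi}$, where
\begin{equation}
\ket{\varphi}=\sum_{\bw}\sqrt{p(\bw)}\,\ket{\bw}\ket{\bw}\ket{\varphi_{\bw}},\qquad
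\ket{\varphi_{\bw}}=\sigma_{\bw}\big(\ket{\omega_{\bw,\bs(\bw)}}\otimes
U^{\otimes m}\ket{\tau_{\bw}}\big).\label{eq:phi}
\end{equation}
The permutation now acts on the $n+m$ copies of $CF$. We could move it through the
channel because both senders use the same one.\bigskip

\textbf{Decoding.} Put $X=R^nF^{n+m}$. Apart from the receiver's systems, the final
vector lives on $XJ_1J_2$. By Uhlmann's theorem, a decoder with fidelity tending to one
exists if the marginal on these systems approaches, in trace norm, the product of
$(\psi^R)^{\otimes n}$ with a state of $F^{n+m}J_1J_2$.\bigskip

\textbf{Error Analysis.} Let $u_i$ be the maximally mixed state on $J_i$, and let
\[
\Delta_i(Z)=K_iZK_i^\dagger-u_i\otimes\Tr_{\hat E_i}Z.
\]
Let $\Theta$ be the marginal of $(K_1\otimes K_2)\ket{\varphi}$ on $XJ_1J_2$, and let
$\xi=\E\varphi^{F^{n+m}}$. Then
\begin{equation}
\Theta-(\psi^R)^{\otimes n}\otimes\xi\otimes u_1\otimes u_2
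=\alpha\otimes u_2+\beta\otimes u_1+\gamma+(\zeta+\eta)\otimes u_1\otimes u_2,
\label{eq:split}
\end{equation}
where
\begin{gather*}
\alpha=\Delta_1(\varphi^{\hat E_1X}),\qquad\beta=\Delta_2(\varphi^{\hat E_2X}),\qquad
\gamma=\Delta_1\Delta_2(\varphi^{\hat E_1\hat E_2X}),\\
\zeta=\varphi^X-\E\varphi^X,\qquad\eta=\E\varphi^X-(\psi^R)^{\otimes n}\otimes\xi.
\end{gather*}

One projector on $X$ serves for all of these terms. For each choice of $m$ of the $n+m$
positions, take the typical subspace of $(\omega^F)^{\otimes n}$ on the other positions,
tensored with the full space on the chosen ones. Let $\Pi$ project onto the span of these
subspaces, tensored with the typical subspace of $(\psi^R)^{\otimes n}$. Typical
subspaces are permutation invariant, and $\binom{n+m}{m}|F|^m=2^{o(n)}$. With a small
enough typicality parameter we therefore have, for large $n$,
\begin{equation}
\E\Tr\{\Pi\varphi^X\}\rightarrow1,\qquad
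d:=\Tr\Pi\leq2^{n(H(AB)+H(F)+\delta)}.\label{eq:proj}
\end{equation}

\textbf{Errors $\alpha$ and $\beta$.} Tracing out $\hat E_2$ removes one copy of $\bw$,
so $\varphi^{\hat E_1X}=\bigoplus_{\bw}p(\bw)\varphi_{\bw}^{E_1^nX}$.
Lemma~\ref{lem:spectrum}(a) and the purity of $\omega_{w,s}$ give
\[
\varphi^{\hat E_1X}\succeq H(WE_1RF|S)=H(WE_2C|S).
\]
We apply Lemma~\ref{lem:gauss} for each fixed codebook and then average, which yields
\[
\E\|\alpha\|_1\leq\big(|J_1|\,d\,2^{-n(H(WE_2C|S)-\delta)}\big)^{1/2}+o(1).
\]
This tends to zero by (\ref{eq:c1}). In the same way, (\ref{eq:c2}) gives
$\E\|\beta\|_1\rightarrow0$.\medskip

\textbf{Error $\gamma$.} The system complementary to $\hat E_1\hat E_2X$ is $C^{n+m}$,
and its state is $\sum_{\bw}p(\bw)\varphi_{\bw}^{C^{n+m}}$. By
Lemma~\ref{lem:spectrum}(b),
\[
\varphi^{\hat E_1\hat E_2X}\succeq h:=\min\{H(WC|S),H(C)\}.
\]
Lemma~\ref{lem:gauss} gives
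$\E\|\gamma\|_1\leq(|J_1||J_2|\,d\,2^{-n(h-\delta)})^{1/2}+o(1)$, which tends to zero by
(\ref{eq:c3}) and (\ref{eq:c4}).\medskip

\textbf{Error $\zeta$.} If $I(F;RWS)=0$, then
$\omega_{w,s}^{RF}=\psi_w^R\otimes\omega^F$ whenever $p(w)p(s)>0$. In that case
$\varphi^X=(\psi^R\otimes\omega^F)^{\otimes n}$ and $\zeta=\eta=0$. So assume the first
alternative in (\ref{eq:c5}).

Put $\lambda=2^{-n(H(WRF|S)-\delta)}$. Obtain $Z_{\bw}$ from $p(\bw)\varphi_{\bw}^X$ by
deleting the eigenvalues above $\lambda$ and then multiplying by $\Pi$ on both sides.
Lemma~\ref{lem:spectrum}(a), (\ref{eq:proj}), and the gentle operator lemma show that
$\E\|\varphi^X-\sum_{\bw}Z_{\bw}\|_1\rightarrow0$. The $Z_{\bw}$ are independent and
supported in a common space of dimension $d$, so
\[
\E\Big\|\sum_{\bw}(Z_{\bw}-\E Z_{\bw})\Big\|_1
\leq\Big(d\sum_{\bw}\E\Tr Z_{\bw}^2\Big)^{1/2}\leq(d\lambda)^{1/2}.
\]
Since $S$ is independent of $RW$ and $H(R)=H(AB)$, we have
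\[
H(WRF|S)-H(AB)-H(F)=H(W|R)-I(F;RWS).
\]
Hence $d\lambda\rightarrow0$ and $\E\|\zeta\|_1\rightarrow0$.\medskip

\textbf{Error $\eta$.} Consider the joint state of $R$ and one slot before the channel,
averaged over $w$ and $s$. Its marginal on $R$ is $\psi^R$. The law of
$(\sigma_{\bw},\tau_{\bw})$ does not depend on $\bw$. Therefore $\E\varphi^X$ is obtained
by taking $n$ copies of this state, appending random dummies, shuffling, and mapping each
slot to $F$. By Lemma~\ref{lem:shuffle} and data processing, $\E\varphi^X$ has
$I(R^n;F^{n+m})=O(n/t^2)=O(n^{-1/3})$. Pinsker's inequality gives
$\|\eta\|_1\rightarrow0$.\bigskip

\textbf{Normalization.} The expected trace norm of (\ref{eq:split}) thus tends to zero,
and it remains to replace the $T_i$ by isometries. Let
$\ket{\chi}=\hat V_1\ket{\psi}^{\otimes n}$. Applying Lemma~\ref{lem:spectrum}(b) to its
marginal on $(A'G_1)^{n+m}$ gives
\[
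\chi^{\hat E_1B^nR^n}\succeq\min\{H(WA'G_1|S),H(A'G_1)\}\geq H(A)-a_1.
\]
The marginal of $T_1\ket{\psi}^{\otimes n}$ on $B^nR^n$ differs from
$(\psi^{BR})^{\otimes n}$ by $\Tr_{J_1}\Delta_1(\chi^{\hat E_1B^nR^n})$. We use the last
bound of Lemma~\ref{lem:gauss} with a typical projector of $(\psi^{BR})^{\otimes n}$,
whose rank is at most $2^{n(H(A)+\delta)}$. The expected trace norm of the difference is
at most
\[
\big(2^{n(H(A)+\delta)}\,2^{-n(H(A)-a_1-\delta)}/|J_1|\big)^{1/2}+o(1)=o(1).
\]
Uhlmann's theorem now provides an isometry $T_1'$ on $A^n$ with
$\E\|(T_1-T_1')\ket{\psi}^{\otimes n}\|^2\rightarrow0$. It depends only on the codebook
and $K_1$. (We may first embed the discarded system $J_1$ in a larger space.) Define
$T_2'$ likewise, and write
\[
T_1\otimes T_2-T_1'\otimes T_2'=(T_1-T_1')\otimes T_2+T_1'\otimes(T_2-T_2').
\]
Given the codebook and $K_1$, the expectation of $T_2^\dagger T_2$ is the identity. Each
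term on the right therefore maps $\ket{\psi}^{\otimes n}$ to a vector whose expected
squared norm tends to zero.

By Markov's inequality, we can fix a codebook and matrices $K_1,K_2$ for each $n$ so that
these two vectors and (\ref{eq:split}) all tend to zero. The isometries $T_1'$ and $T_2'$
then satisfy the decoding criterion.
\end{proof}

\section{Converse Proof}\label{sec:converse}

The main step is to turn encoders that lose a little coherent information into an
instance of Theorem~\ref{thm:main}. A few extra source copies supply the key, and a few
extra channel uses carry those copies.

\bigskip

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Let $r_1$ and $r_2$ be the suprema in (i) and (ii). Theorem~\ref{thm:main} gives
$r_1\leq r(\rho,\N)$. If the fidelity of a sequence of codes tends to one, then data
processing and the Alicki-Fannes inequality give $I(R^k\rangle C^n)=kH(AB)-o(k)$. Hence
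$r(\rho,\N)\leq r_2$, and it remains to prove $r_2\leq r_1$.

By a \emph{configuration} we mean a source, a channel, and a choice of the objects in
Theorem~\ref{thm:main}. The source or the channel may be trivial. Let
$\mu_1,\ldots,\mu_4$ be the right-hand sides of (\ref{eq:c1})--(\ref{eq:c4}) minus the
entropy of the source, and let $\mu_5=H(W|R)-I(F;RWS)$. Under tensor products of
configurations, each $\mu_j$ is additive and each $a_i$ is subadditive. We combine three
configurations.\medskip

\textbf{The given encoders.} Suppose that $I(R^k\rangle C^n)=kH(AB)-\ell$, with
$\ell=o(k)$. Dilate the encoders to isometries with environments $G_1$ and $G_2$, and
take $W$, $S$, $E_1$, $E_2$ trivial. The state on $R^kC^nF$ is pure, so $I(F;R^k)=\ell$.
Thus $\mu_1=\cdots=\mu_5=-\ell$ and $a_1=a_2=0$.\medskip

\textbf{One source copy and no channel.} Take $E_1=A$, $E_2=B$, and the coherent common
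part. Then $\mu_5=\kappa:=H(W|R)>0$. The other $\mu_j$ are at least $-H(AB)$, and
$a_1+a_2\leq H(A)+H(B)$.\medskip

\textbf{Channel uses and no source.} By hypothesis, there are an integer $n_0$ and a
product input to $\N^{\otimes n_0}$ for which the three coherent informations in
(\ref{eq:yhd}) are at least some $\theta>0$. Take $E_1=\tilde A$ and $E_2=\tilde B$. Then
$\mu_1,\ldots,\mu_4\geq\theta$ and $\mu_5=a_1=a_2=0$.\medskip

Now tensor the first configuration with $b=\lfloor\ell/\kappa\rfloor+1$ copies of the
second and with
\[
b'=\big\lfloor\big(\ell+b\,[H(A)+H(B)+H(AB)]\big)/\theta\big\rfloor+1
\]
copies of the third. All five conditions hold strictly for $k+b$ source copies and
$n+n_0b'$ channel uses. Both $b$ and $b'$ are $o(k)$, so $r_2\leq r_1$.
\end{proof}

\section{Failure of Separation}\label{sec:gap}

The channels in Theorem~\ref{thm:gap} test two small inputs for entanglement, coherently,
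and use the result to bias the erasure of a large input. The environment is not told
whether an erasure took place, and so it learns nothing about the state that was tested.

\bigskip

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Since $\rho$ is entangled, there is a Hermitian operator $Z$ with $g:=\Tr Z\rho>0$ and
$\Tr Z(\alpha\otimes\beta)\leq0$ for all states $\alpha$ and $\beta$. Choose
informationally complete measurements $\{\Lambda_x\}$ on $A$ and $\{\Lambda'_y\}$ on $B$,
with $|A|^2$ and $|B|^2$ outcomes. Write
$Z=\sum_{x,y}z(x,y)\Lambda_x\otimes\Lambda'_y$, having scaled $Z$ so that $|z|\leq1/2$.
\medskip

\textbf{The channel.} Let $A'=AD_1$ and $B'=BD_2$, where each $D_i$ has $L$ qubits. Let
$D=D_1D_2$, and let $\Phi$ denote a maximally entangled state of two systems of $2L$
qubits. The isometric extension of $\N_L$ maps $\ket{v}^{AB}\ket{\phi}^D$ to
\[
\sum_{x,y}\big(\Lambda_x\otimes\Lambda'_y\big)^{1/2}\ket{v}\,\ket{x,y}
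\Big(\sqrt{\tfrac12+z(x,y)}\,\ket{1}^O\ket{\phi}^D\ket{\Phi}^{C'F}
+\sqrt{\tfrac12-z(x,y)}\,\ket{0}^O\ket{\Phi}^{C'D}\ket{\phi}^F\Big).
\]
The receiver gets everything except $F$.\medskip

\textbf{Joint coding.} We apply Theorem~\ref{thm:main} to $\rho^{\otimes k}$ and one
channel use, with $W$, $S$, $G_1$, $G_2$ trivial. The first source copy enters the
channel. Each $E_i$ consists of Sender~$i$'s other $k-1$ shares and a system maximally
entangled with $D_i$.

For either value of $O$, the system $F$ is maximally mixed and independent of $R^k$. Hence
$I(F;R^k)=0$ and $H(F)=2L$. The outcome $O=1$ has probability $\frac12+g$. Given this
outcome, $H(E_iC)\geq3L$ and $H(C)\geq4L$. Given $O=0$, we have $H(E_iC)\geq L$. A
projective measurement does not increase the average entropy of the conditional states,
and so
\[
H(E_iC)-H(F)\geq2gL,\qquad H(C)-H(F)\geq4gL.
\]
Also $a_1\leq kH(A)$ and $a_2\leq kH(B)$. The conditions of Theorem~\ref{thm:main}
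therefore hold whenever $k<cL$, where $c=2g/[H(A)+H(B)+H(AB)]$.\medskip

\textbf{Independent messages.} By (\ref{eq:yhd}), it suffices to bound $H(C^n)-H(F^n)$
for an input $\alpha\otimes\beta$ that is a product across the senders. Measure $x^n$,
$y^n$, and the set $T$ of positions with $O=1$. This gives at most
$n(1+2\log(|A||B|))$ bits. The entropy $H(C^n)$ exceeds its conditional average by at
most that amount, and $H(F^n)$ is at least its conditional average. The conditional state
of $D^n$, before routing, is a product $\alpha_{x^n}\otimes\beta_{y^n}$. The halves of
$\Phi$ contribute equally to the two entropies, and the systems $A^nB^n$ contribute at
most $n\log(|A||B|)$. Thus
\begin{equation}
H(C^n)-H(F^n)\leq n\big(1+3\log(|A||B|)\big)+f_1(1)+f_2(1),\label{eq:upper}
\end{equation}
where
\[
f_1(\lambda)=\E\big[H(D_{1,T})_{\alpha_{x^n}}-H(D_{1,T^c})_{\alpha_{x^n}}\big]
\]
and $f_2$ is defined similarly. In this expectation, given $x^n$ and $y^n$, each position
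$j$ belongs to $T$ independently with probability $\frac12+\lambda z(x_j,y_j)$. By
symmetry $f_1(0)=0$, and differentiation gives
\[
f_1'(\lambda)=\sum_{j=1}^n\E\big[z(x_j,y_j)\,h_j(\alpha_{x^n})\big],\qquad
h_j=H(D_{1,j}|D_{1,T\setminus j})+H(D_{1,j}|D_{1,T^c\setminus j}).
\]
By strong subadditivity, $h_j$ is a nonnegative concave function of the state.

Fix $j$, and condition on $T\setminus j$ and on the outcomes at the other positions. The
senders' states remain a product $\alpha'\otimes\beta'$. The function
$v(x)=\sum_yz(x,y)\Tr\Lambda'_y\beta'$ satisfies $\sum_xv(x)\Lambda_x\leq0$, by the
choice of $Z$. For an operator $P\geq0$ on $A_j$, let $\Gamma(P)$ be $\Tr P\alpha'$ times
the value of $h_j$ on the state of $D_1^n$ conditioned on $P$. The conditional
expectation of the $j$th term is then $\sum_xv(x)\Gamma(\Lambda_x)$.

The function $\Gamma$ is nonnegative, homogeneous, and superadditive, and hence monotone.
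Splitting $v=v_+-v_-$ into its positive and negative parts, we obtain
\[
\sum_xv_+(x)\Gamma(\Lambda_x)\leq\Gamma\Big(\sum_xv_+(x)\Lambda_x\Big)
\leq\Gamma\Big(\sum_xv_-(x)\Lambda_x\Big)\leq\sum_xv_-(x)\Gamma(\Lambda_x)+2\log|A|.
\]
In the last step, mixing $|A|^2$ states raises each of the two conditional entropies by
at most $2\log|A|$ above its average, and the total weight is at most $1/2$. It follows
that $f_1(1)\leq2n\log|A|$, and likewise $f_2(1)\leq2n\log|B|$. Substituting into
(\ref{eq:upper}) gives the bound on $Q(\N_L)$.
\end{proof}

\bigskip

We end the section with a small example that has a positive leak. Take the two-qubit
channel $\ket{x_1,x_2}\mapsto\ket{x_1,x_2}^C\ket{x_1+x_2}^F$, whose environment receives
the output of the CES adder. Let $\rho$ be diagonal, with weight $(1-\epsilon)/2$ on each
of $01,10$ and $\epsilon/2$ on each of $00,11$. In the notation of
Section~\ref{sec:converse}:
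\begin{itemize}
\item a source copy sent uncoded has every $\mu_j=-\ell$, where
$\ell=h_2(\epsilon)+\epsilon$ and $h_2$ is the binary entropy;
\item an ebit kept in $E_1E_2$ has $\mu=(1,1,1,0,1)$;
\item a channel use whose inputs are maximally entangled with $E_1$ and $E_2$ has
$\mu=(\frac12,\frac12,\frac12,\frac12,0)$.
\end{itemize}
For any rational $e>\ell$, combining these in the proportions $1:e:2e$ makes every
$\mu_j$ positive and gives $a_1=a_2=0$. With $e$ ebits per copy, the rate is therefore at
least $1/(1+2e)$. As $\epsilon\rightarrow0$ we can let $e\rightarrow0$, and the rate
tends to one. By comparison, independent maximally mixed inputs have coherent information
$1/2$, while $H(AB)\geq1$.

\section{Conclusion}\label{sec:conclusion}

Theorem~\ref{thm:main} is a fully quantum version of the CES theorem, as asked for in
Ref.~\cite{WS12}. Its multi-letter form is optimal for sources with a coherent common
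part, on channels that give both senders positive quantum capacity. The common part
coordinates the codewords, as it does classically, and it also hides their order from the
environment. Three questions remain open:
\begin{enumerate}
\item For sources with no coherent common part and no entanglement between the senders,
we have proved only sufficiency. Does Theorem~\ref{thm:converse}(ii) hold there as well?
\item For which classes of sources and channels is a single letter enough?
\item Do the results extend to bosonic channels with an energy constraint?
Lemma~\ref{lem:shuffle} relies on a finite spanning set of dummy states.
\end{enumerate}

\appendix

\section{Shuffling with Dummy Inputs}

A random permutation alone does not decouple $n$ systems from their references, because
collective observables survive it. Their fluctuations have size $\sqrt n$. The next lemma
hides them with dummies whose numbers fluctuate on a larger scale.

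\begin{lemma}\label{lem:shuffle}
Let $\omega^{RY}$ be a finite-dimensional state, and let $\tau_1,\ldots,\tau_q$ be states
that span the Hermitian operators on $Y$. For $t\geq2$ and $m=(q-1)t$, draw
$\nu_1,\ldots,\nu_{q-1}$ independently with
\[
\Pr\{\nu_l=j\}=\frac2t\sin^2\frac{\pi j}{t},\qquad0\leq j\leq t,
\]
and put $\nu_q=m-\sum_{l<q}\nu_l$. Append the dummy state
$\bigotimes_l\tau_l^{\otimes\nu_l}$ to $\omega^{\otimes n}$, and permute the $n+m$ systems
$Y$ uniformly at random. The averaged state satisfies
\[
I(R^n;Y^{n+m})\leq c\,n/t^2,
\]
where $c$ depends only on $\omega$ and the $\tau_l$.
\end{lemma}

\begin{proof}
The references are independent, so the chain rule and symmetry give
\[
I(R^n;Y^{n+m})\leq n\,I(R_1;Y^{n+m}R_2\cdots R_n).
\]
The state of $R_1Y^{n+m}R_2\cdots R_n$ can be produced from the state for $n=1$ without
acting on $R_1$: append $n-1$ copies of $\omega$ and shuffle again. By data processing,
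it suffices to treat $n=1$.

Restrict $R$ to the support of $\omega^R$, and write $\omega=\sum_lX_l\otimes\tau_l$ with
Hermitian $X_l$. Then $\sum_lX_l=\omega^R$. Let $p_l$ be the law of the vector $\nu$ with
its $l$th entry increased by one, and let $\bar p=\frac1q\sum_lp_l$. For a vector of
counts $v$, let $T_v$ be the state consisting of $v_l$ copies of each $\tau_l$ in random
order. The state for $n=1$ is $\Omega=\sum_{v,l}p_l(v)X_l\otimes T_v$. We compare it with
the product state $\Sigma=\sum_v\bar p(v)\,\omega^R\otimes T_v$, for which
\[
\Omega-\Sigma=\sum_vZ_v\otimes T_v,\qquad Z_v=\sum_l\big(p_l(v)-\bar p(v)\big)X_l.
\]
With inverses taken on supports,
\[
I(R;Y^{m+1})\leq D(\Omega\|\Sigma)\leq\log\Tr\Omega^2\Sigma^{-1}
=\log\big(1+\Tr(\Omega-\Sigma)\Sigma^{-1}(\Omega-\Sigma)\big).
\]
The function $(Z,\Sigma)\mapsto\Tr Z\Sigma^{-1}Z$ is jointly convex and homogeneous of
degree one, and hence subadditive. The last trace is therefore at most
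\[
\sum_v\frac{\Tr Z_v(\omega^R)^{-1}Z_v}{\bar p(v)}
\leq c'\sum_{l,l'}\sum_v\frac{(p_l(v)-p_{l'}(v))^2}{\bar p(v)}
\leq4qc'\sum_{l,l'}\big\|\sqrt{p_l}-\sqrt{p_{l'}}\big\|_2^2,
\]
where $c'$ does not depend on $t$ and we used $p_l\leq q\bar p$. A vector of counts is
determined by its first $q-1$ entries. In these coordinates $p_q$ is a product law, and
$p_l$ for $l<q$ is its shift by one in coordinate $l$. Thus
\[
\big\|\sqrt{p_l}-\sqrt{p_q}\big\|_2^2
=\frac2t\sum_{j=0}^{t-1}\Big(\sin\frac{\pi(j+1)}t-\sin\frac{\pi j}t\Big)^2
\leq\frac{2\pi^2}{t^2},
\]
and the triangle inequality completes the proof.
\end{proof}

\section{Spectra of the Code States}

Let $Y$ be a system made of parts of $RE_1E_2$ and of one slot, before or after the
channel. For the codebook of Section~\ref{sec:proof}, write
\[
\varphi_{\bw}^Y=\sigma_{\bw}\big(\omega^Y_{\bw,\bs(\bw)}\otimes\tau_{\bw}^Y\big)
\sigma_{\bw}^\dagger.
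\]
Here $\tau^Y_{\bw}$ is the corresponding marginal of the dummies, and $\sigma_{\bw}$ acts
only on the parts of $Y$ that belong to slots.

\begin{lemma}\label{lem:spectrum}
\textup{(a)} $\bigoplus_{\bw}p(\bw)\varphi_{\bw}^Y\succeq H(WY|S)$.\quad
\textup{(b)} $\sum_{\bw}p(\bw)\varphi_{\bw}^Y\succeq\min\{H(WY|S),H(Y)\}$.
\end{lemma}

\begin{proof}
Draw $\bw$ and $\bs$ independently, and then draw an eigenvalue $x$ of
$\omega^Y_{\bw,\bs}$ with probability $x$. By the law of large numbers,
$-\frac1n\log(p(\bw)x)$ tends to $H(WY|S)$ in probability. The dummies only split
eigenvalues into smaller ones, and the permutation leaves them unchanged. This
proves~(a).

For (b), call the state $\varphi$ and the minimum $h$, and fix $\delta>0$. Obtain
$N_{\bw,\bs}$ from $p(\bw)\omega_{\bw,\bs}^Y$ by deleting the eigenvalues above
$\lambda=2^{-n(h-\delta)}$. Let $P$ project onto the eigenvectors of
$(\omega^Y)^{\otimes n}$ with eigenvalue at most $\lambda$, and set
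\[
Z_{\bw}=\sigma_{\bw}\big(PN_{\bw,\bs(\bw)}P\otimes\tau_{\bw}^Y\big)\sigma_{\bw}^\dagger,
\qquad Z=\sum_{\bw}Z_{\bw}.
\]
The law of large numbers and the gentle operator lemma give
$\E\|\varphi-Z\|_1\rightarrow0$. Each $Z_{\bw}$ is at most $\lambda I$. So is $\E Z$,
because $\sum_{\bw}\E N_{\bw,\bs(\bw)}\leq(\omega^Y)^{\otimes n}$ and because
$(\sigma_{\bw},\tau_{\bw})$ is independent of $\bs(\bw)$, with a law that does not depend
on $\bw$. The $Z_{\bw}$ are positive and independent, and so
\[
\E\Tr Z^2\leq\sum_{\bw}\E\Tr Z_{\bw}^2+\Tr(\E Z)^2\leq2\lambda.
\]
Let $P'$ project onto the eigenvectors of $\varphi$ with eigenvalue above
$2^{n\delta}\lambda$. Its rank is at most $2^{-n\delta}/\lambda$. The Cauchy-Schwarz
inequality then gives
$\E\Tr P'\varphi\leq\E\|\varphi-Z\|_1+(2\cdot2^{-n\delta})^{1/2}\rightarrow0$. Since
$\delta$ was arbitrary, (b) follows.
\end{proof}

\section{Decoupling by Gaussian Matrices}

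\begin{lemma}\label{lem:gauss}
Let $K_i$ and $\Delta_i$ be as in Section~\ref{sec:proof}, and let $X$ be any further
system. Let $Z$ be a fixed state on $\hat E_1X$, or on $\hat E_1\hat E_2X$ for the second
bound. Let $\Pi$ be a projector of rank $d$ on $X$. For $\lambda>0$, let $\epsilon$ be
the sum of the eigenvalues of $Z$ above $\lambda$, plus $2\sqrt{1-\Tr\Pi Z}$. Then
\begin{align*}
\E\|\Delta_1(Z)\|_1&\leq2\epsilon+(|J_1|\,d\lambda)^{1/2},\\
\E\|\Delta_1\Delta_2(Z)\|_1&\leq4\epsilon+(|J_1||J_2|\,d\lambda)^{1/2},\\
\E\|\Tr_{J_1}\Delta_1(Z)\|_1&\leq2\epsilon+(d\lambda/|J_1|)^{1/2}.
\end{align*}
\end{lemma}

\begin{proof}
Let $M$ be Hermitian. Splitting it into positive and negative parts and using
$\E K_i^\dagger K_i=I$ shows that $\E\|\Delta_i(M)\|_1\leq2\|M\|_1$. The two Gaussian
pairings give
\[
\E\Tr(K_iMK_i^\dagger)^2=\|\Tr_{\hat E_i}M\|_2^2/|J_i|+\|M\|_2^2.
\]
The first term is the squared norm of the mean, so
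$\E\|\Delta_i(M)\|_2^2=\|M\|_2^2$. The operator $\Tr_{J_i}\Delta_i(M)$ is an average of
$|J_i|$ independent copies of the case $|J_i|=1$, so
$\E\|\Tr_{J_i}\Delta_i(M)\|_2^2=\|M\|_2^2/|J_i|$.

Obtain $Z'$ from $Z$ by deleting the eigenvalues above $\lambda$ and multiplying by $\Pi$
on both sides. Then $\|Z-Z'\|_1\leq\epsilon$ and $\|Z'\|_2^2\leq\lambda$. Apply the trace
norm bound to $Z-Z'$ and the variance identities to $Z'$, one matrix at a time. The three
images of $Z'$ have rank at most $|J_1|d$, $|J_1||J_2|d$, and $d$. The inequality
$\|M\|_1\leq\sqrt{\operatorname{rank}M}\,\|M\|_2$ now gives the three bounds.
\end{proof}

\end{document}
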